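# A short proof of the characterization of extremizers for structured singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guglielmi, Rehman and Kressner showed that all blocks of a local extremizer of a structured spectral value set have unit norm, provided that the extremal eigenvalue is simple and its eigenvectors are nondegenerate on each block. We give a short proof that uses no eigenvalue perturbation theory. Extremality bounds the trace of a resolvent on one side, and Cramer's rule shows that this bound fails unless every block maximizes a linear functional. One argument covers purely complex and mixed real/complex structures, with all types of blocks. In the mixed case the minimal modulus must be nonzero. This condition is tacit in the original theorem, and an example shows that it cannot be dropped.

**Key words.** Structured singular value, spectral value set, block diagonal perturbations, extremizer, adjugate.

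## 1. Introduction

The structured singular value (SSV) [5, 9] measures the robustness of a linear feedback system against block diagonal uncertainty. Its computation is NP-hard [1], so one works with bounds. Lower bounds come from local optimization over the admissible perturbations, and the algorithms depend on knowing what a locally optimal perturbation looks like.

The power methods of Packard, Fan and Doyle [10, 9] and of Young and Doyle [11, 12] rest on conditions that align the blocks of an optimal perturbation with left and right eigenvectors. The method of Guglielmi, Rehman and Kressner [7] rests on the following characterization. If the extremal eigenvalue is simple and its eigenvectors are nondegenerate on each block, then all blocks of a local extremizer have unit norm. This is Theorem 3.3 of [7] for purely complex structures and Theorem 4.2 for mixed ones.

The proof in [7] invokes the differentiability of a simple eigenvalue and the formula for its derivative [8, Section II.1.1]. It applies them along three different curves, one for each type of block, and a fourth curve is used to reduce full blocks to rank one. The related characterization for Toeplitz pseudospectra in [4, Theorem 2.5] also differentiates an eigenvalue. The perturbation theorem behind these arguments is usually established through algebraic functions, the implicit function theorem or contour integrals; see [6].

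In this paper we prove the characterization without following any eigenvalue. We sum an elementary inequality over the whole spectrum, which produces the trace of a resolvent and hence a quotient of two polynomials. The lowest-order terms of these polynomials give the result. Neither differentiability nor continuity of eigenvalues or eigenvectors is used, and no curve has to be adapted to the type of a block.

The characterization and the alignment conditions are due to the authors cited above, and line segments in the unit ball already appear in the proof of [7, Theorem 3.4]. Summing reciprocals of roots that lie in a half-plane is the idea of the classical proof of the Gauss–Lucas theorem. Burke, Lewis and Overton [2, 3] used that theorem to simplify the variational analysis of polynomial roots. Our contribution is the proof in Section 3.1, which we have not found in the literature.

### 1.1. Overview of the article

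Section 2 fixes the notation and shows the mechanism on a $2\times2$ matrix. Section 3 proves the characterization, deduces the rank-one property of complex full blocks, and shows why the minimal modulus must be nonzero in the mixed case. Section 4 recovers the derivative formulas used in the outer iteration of [7], for differentiable branches of extremizers.

## 2. Framework

Let $M\in\mathbb C^{n\times n}$ and

$$
\mathbb B=\{\operatorname{diag}(D_1,\dots,D_p):\ D_k\in\mathbb B_k\},\qquad 
\mathbb K=\{D\in\mathbb B:\ \|D\|_2\le1\},
$$

where each $\mathbb B_k$ is one of the spaces $\mathbb C\,\mathrm I_{n_k}$, $\mathbb R\,\mathrm I_{n_k}$, $\mathbb C^{n_k\times n_k}$, $\mathbb R^{n_k\times n_k}$. The convex set $\mathbb K$ is the product of the unit balls of the $\mathbb B_k$. We call $\mathbb B$ *purely complex* if no block is required to be real.

For $\varepsilon>0$, the structured spectral value sets are

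$$
\Lambda_\varepsilon=\{\text{eigenvalues of }\varepsilon MD:\ D\in\mathbb K\},\qquad \Sigma_\varepsilon=1-\Lambda_\varepsilon .
$$

The SSV is the reciprocal of the smallest $\varepsilon$ with $0\in\Sigma_\varepsilon$, and is zero if there is no such $\varepsilon$. For fixed $\varepsilon$, the method of [7] maximizes the modulus over $\Lambda_\varepsilon$ in the purely complex case and minimizes it over $\Sigma_\varepsilon$ in the mixed case.

Given $x,z\in\mathbb C^n$, partitioned into parts $x_k,z_k\in\mathbb C^{n_k}$, we set

$$
g_k=\max\{\operatorname{Re}(z_k^*D_kx_k):\ D_k\in\mathbb B_k,\ \|D_k\|_2\le1\}. \tag{2.1}
$$

For the three types of blocks treated in [7],

$$
g_k=\begin{cases}
|z_k^*x_k| & \text{if }\mathbb B_k=\mathbb C\,\mathrm I_{n_k},\\
|\operatorname{Re}(z_k^*x_k)| & \text{if }\mathbb B_k=\mathbb R\,\mathrm I_{n_k},\\
\|z_k\|_2\,\|x_k\|_2 & \text{if }\mathbb B_k=\mathbb C^{n_k\times n_k}.
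\end{cases} \tag{2.2}
$$

The nondegeneracy assumptions of [7, Theorems 3.3 and 4.2] therefore say precisely that $g_k>0$ for all $k$. For a real full block, $g_k>0$ means $\operatorname{Re}(z_kx_k^*)\ne0$.

### 2.1. A motivating example

Consider

$$
M=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad 
\mathbb B=\{\operatorname{diag}(\delta_1,\delta_2):\ \delta_1\in\mathbb R,\ \delta_2\in\mathbb C\},\qquad 
\Delta=\operatorname{diag}(1,\tfrac12). \tag{2.3}
$$

For $\varepsilon=1/4$, the matrix $\varepsilon M\Delta$ has the eigenvalue $\lambda=3/8$. Moving $\Delta$ towards $\mathrm I\in\mathbb K$ gives

$$
\operatorname{trace}\big(\varepsilon M(\Delta+t(\mathrm I-\Delta))-\lambda \mathrm I\big)^{-1}=\frac8t-\frac83 ,
$$

which is unbounded above as $t\downarrow0$. We will see that this cannot happen at an extremizer, and that the pole can be read off from the eigenvectors at $t=0$.

## 3. Complex and mixed perturbations

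### 3.1. Extremizers

We need one standard fact about the adjugate, whose proof we include.

**Lemma 3.1.** *Let $N\in\mathbb C^{n\times n}$ have rank $n-1$, and let $Nx=0$ and $y^*N=0$ with $x,y\neq0$. Then there is $\kappa\ne0$ such that*

$$
\operatorname{adj}N=\kappa\,xy^*,\qquad \det(N+E)=\kappa\,y^*Ex+O(\|E\|_2^2).
$$

*Proof.* Since $N\operatorname{adj}N=(\operatorname{adj}N)N=0$, the columns of $\operatorname{adj}N$ are multiples of $x$ and its rows are multiples of $y^*$. Some minor of order $n-1$ is nonzero, so $\kappa\ne0$. By cofactor expansion, the part of $\det(N+E)$ that is linear in $E$ is $\operatorname{trace}((\operatorname{adj}N)E)=\kappa\,y^*Ex$. ∎

The next definition contains both notions of extremality.

**Definition 3.2.** Let $\Delta\in\mathbb K$, let $\lambda$ be an eigenvalue of $\varepsilon M\Delta$, and put $\zeta=1-\lambda$. For $r>0$, let $W_r$ be the set of eigenvalues of the matrices $\varepsilon MD$ with $D\in\mathbb K$ and $\|D-\Delta\|_2<r$. We call $(\Delta,\lambda)$ an *extremal pair* if, for some $r>0$, one of the following holds:

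- **(a)** $|w|\le|\lambda|$ for all $w\in W_r$ with $|w-\lambda|<r$;
- **(b)** $\zeta\neq0$, and $|1-w|\ge|\zeta|$ for all $w\in W_r$ with $|w-\lambda|<r$.

We choose $\theta\in\mathbb R$ with $\lambda=|\lambda|\mathrm e^{\mathbf i\theta}$ in case (a) and with $\zeta=|\zeta|\mathrm e^{\mathbf i\theta}$ in case (b).

Since $W_r\subset\Lambda_\varepsilon$, a local extremizer in the sense of [7, Definition 3.2], together with its extremal eigenvalue, satisfies (a). A local extremizer in the sense of [7, Definition 4.1] satisfies (b) if $\zeta\ne0$. Note that $\varepsilon M\Delta$ and $\mathrm I-\varepsilon M\Delta$ have the same eigenvectors.

**Theorem 3.3.** *Let $(\Delta,\lambda)$ be an extremal pair with $\lambda$ simple. Let $x,y$ be right and left eigenvectors, scaled such that $s=\mathrm e^{\mathbf i\theta}y^*x>0$, and put $z=M^*y$. Then*

$$
\operatorname{Re}(z_k^*\Delta_kx_k)=g_k,\qquad k=1,\dots,p, \tag{3.1}
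$$

*and $\|\Delta_k\|_2=1$ whenever $g_k>0$. In particular, if all $g_k$ are positive, then all blocks of $\Delta$ have unit norm.*

*Proof.* In case (b), decrease $r$ so that $r\le2|\zeta|$. Every $d\ne0$ with $\lambda+d\in W_r$ then satisfies

$$
\operatorname{Re}\frac{\mathrm e^{\mathbf i\theta}}{d}=\frac{\operatorname{Re}(\mathrm e^{-\mathbf i\theta}d)}{|d|^2}\le\frac1r . \tag{3.2}
$$

This is clear for $|d|\ge r$. For $|d|<r$, the inequality $|\lambda+d|\le|\lambda|$ of case (a) gives $\operatorname{Re}(\mathrm e^{-\mathbf i\theta}d)\le0$, and the inequality $|\zeta-d|^2\ge|\zeta|^2$ of case (b) gives $2|\zeta|\operatorname{Re}(\mathrm e^{-\mathbf i\theta}d)\le|d|^2$.

Suppose that $\beta=z^*(D-\Delta)x$ has positive real part for some $D\in\mathbb K$, and put

$$
N(t)=\varepsilon M\big(\Delta+t(D-\Delta)\big)-\lambda \mathrm I .
$$

Since $\lambda$ is simple, Lemma 3.1 applies to $N(0)$. It shows that $N(t)$ is invertible for small $t>0$ and that

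$$
\mathrm e^{\mathbf i\theta}\operatorname{trace}N(t)^{-1}
=\frac{\mathrm e^{\mathbf i\theta}\operatorname{trace}\operatorname{adj}N(t)}{\det N(t)}
=\frac{\kappa s+O(t)}{\kappa\varepsilon\beta\,t+O(t^2)}
=\frac{s}{\varepsilon\beta\,t}+O(1).
$$

The real part tends to $+\infty$ as $t\downarrow0$. On the other hand, $\Delta+t(D-\Delta)\in\mathbb K$, so for small $t>0$ each eigenvalue $d$ of $N(t)$ satisfies (3.2). The trace of $N(t)^{-1}$ is the sum of the $n$ numbers $1/d$, so the same real part is at most $n/r$. This is a contradiction.

Hence $\Delta$ maximizes $\operatorname{Re}(z^*Dx)=\sum_k\operatorname{Re}(z_k^*D_kx_k)$ over $D\in\mathbb K$. The blocks vary independently, which gives (3.1). Finally, (3.1) and (2.1) imply $g_k\le\|\Delta_k\|_2\,g_k$, so $\|\Delta_k\|_2=1$ if $g_k>0$. ∎

**Remark 3.1.** By (2.2), case (a) contains Theorem 3.3 of [7] and case (b) contains Theorem 4.2 of [7]; the condition $\zeta\ne0$ is discussed in Section 3.2. We did not assume that $\|\Delta\|_2=1$, or that the eigenvalue is a largest or smallest one. The conclusion for one block requires nondegeneracy of that block only, and real full blocks are included.

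The rank-one property [7, Theorem 3.4] is the equality case of (3.1).

**Corollary 3.4.** *In the setting of Theorem 3.3, assume that $x_k\ne0$ and $z_k\ne0$ for every complex full block, and put $u_k=z_k/\|z_k\|_2$ and $v_k=x_k/\|x_k\|_2$ for these blocks. Then*

$$
\Delta_kv_k=u_k,\qquad \Delta_k^*u_k=v_k .
$$

*Replacing each of these blocks by $u_kv_k^*$ gives a matrix $\Delta_*\in\mathbb K$ such that $\lambda$ is an eigenvalue of $\varepsilon M\Delta_*$. If, moreover, $\mathbb B$ is purely complex and $\lambda$ locally maximizes the modulus over $\Lambda_\varepsilon$, then $\varepsilon M\Delta_*$ and $\varepsilon M\Delta$ both have spectral radius $|\lambda|$.*

*Proof.* By (3.1) and (2.2), $\operatorname{Re}(u_k^*\Delta_kv_k)=1$. Therefore $\|\Delta_kv_k-u_k\|_2^2\le1-2+1=0$, and likewise $\Delta_k^*u_k=v_k$. It follows that $\Delta_*x=\Delta x$, and so $\varepsilon M\Delta_*x=\lambda x$.

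If $\mathbb B$ is purely complex, then $c\Lambda_\varepsilon\subset\Lambda_\varepsilon$ for all complex $c$ with $|c|\le1$. Thus $\Lambda_\varepsilon$ is a disk centered at $0$, and a local maximizer of the modulus over it is a global one. ∎

### 3.2. An illustrative example

The statement of [7, Theorem 4.2] does not explicitly exclude $\zeta=0$. Its proof does, since it requires a derivative containing the factor $|\zeta|$ to be strictly negative. The exclusion is necessary.

Take the data (2.3) with $\varepsilon=2/3$. Then

$$
\varepsilon M\Delta=\frac13\begin{pmatrix}2&1\\2&1\end{pmatrix},\qquad 
x=\begin{pmatrix}1\\1\end{pmatrix},\qquad y=\begin{pmatrix}2\\1\end{pmatrix},\qquad z=\begin{pmatrix}3\\3\end{pmatrix},
$$

where $x$ and $y$ belong to the simple eigenvalue $\lambda=1$. The value $\zeta=0$ minimizes the modulus over $\Sigma_\varepsilon$, and $\|\Delta\|_2=1$. With $\theta=0$ we have $s=3$ and $g_1=g_2=3$. All other assumptions thus hold, but the second block of $\Delta$ has norm $1/2$.

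## 4. Dependence on the perturbation level

The Newton iteration of [7] needs the derivative of the extremal modulus with respect to $\varepsilon$. It follows from the same two ingredients, Lemma 3.1 and (3.1).

**Theorem 4.1.** *For $\eta$ near $\varepsilon$, let $\Delta(\eta)\in\mathbb K$ and let $\lambda(\eta)$ be an eigenvalue of $\eta M\Delta(\eta)$, both differentiable at $\eta=\varepsilon$. Suppose that $(\Delta(\varepsilon),\lambda(\varepsilon))$ satisfies the assumptions of Theorem 3.3 and that $g=g_1+\dots+g_p>0$. Then, at $\eta=\varepsilon$,*

$$
\frac{d|\lambda|}{d\eta}=\frac gs\quad\text{in case (a)},\qquad 
\frac{d|\zeta|}{d\eta}=-\frac gs\quad\text{in case (b)} .
$$

*Proof.* Differentiating $\det(\eta M\Delta(\eta)-\lambda(\eta)\mathrm I)=0$ at $\eta=\varepsilon$ with the help of Lemma 3.1 gives

$$
\lambda'\,y^*x=z^*\Delta x+\varepsilon\,z^*\Delta'x .
$$

Keep $x$ and $z$ fixed. By (3.1), the function $\eta\mapsto\operatorname{Re}(z^*\Delta(\eta)x)$ attains its maximum $g$ at $\eta=\varepsilon$. Hence $\operatorname{Re}(z^*\Delta'x)=0$, and $\operatorname{Re}(\mathrm e^{-\mathbf i\theta}\lambda')=g/s$.

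We have $\lambda\ne0$, because $\operatorname{Re}(\lambda\,y^*x)=\varepsilon g>0$. So $\operatorname{Re}(\mathrm e^{-\mathbf i\theta}\lambda')$ is the derivative of $|\lambda|$ in case (a), and it is the derivative of $-|\zeta|$ in case (b). ∎

**Remark 4.1.** Inserting (2.2) and $s=|y^*x|$ gives Theorems 5.1 and 5.2 of [7], up to two misprints in that version. The factor $\|y_{S+j}\|$ there should be $\|x_{S+j}\|$, and the second sum in the mixed formula should run over the real scalar blocks.

## Conclusions

For a simple extremal eigenvalue, with $\zeta\ne0$ in the minimization problem, every nondegenerate block of an extremizer has unit norm. We have derived this from one scalar inequality and Cramer's rule. The proof identifies each block as the maximizer of a linear functional over a ball. The rank-one property and, along differentiable branches, the derivative with respect to the perturbation level are short consequences.

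## References

[1] R. P. Braatz, P. M. Young, J. C. Doyle, and M. Morari, *Computational complexity of μ calculation*, IEEE Trans. Automat. Control, 39 (1994), pp. 1000–1002.

[2] J. V. Burke, A. S. Lewis, and M. L. Overton, *Variational analysis of the abscissa mapping for polynomials via the Gauss–Lucas theorem*, J. Global Optim., 28 (2004), pp. 259–268.

[3] J. V. Burke, A. S. Lewis, and M. L. Overton, *Variational analysis of functions of the roots of polynomials*, Math. Program., 104 (2005), pp. 263–292.

[4] P. Buttà, N. Guglielmi, and S. Noschese, *Computing the structured pseudospectrum of a Toeplitz matrix and its extreme points*, arXiv:1202.0254, 2012.

[5] J. C. Doyle, *Analysis of feedback systems with structured uncertainties*, IEE Proc. D, 129 (1982), pp. 242–250.

[6] A. Greenbaum, R.-C. Li, and M. L. Overton, *First-order perturbation theory for eigenvalues and eigenvectors*, arXiv:1903.00785, 2019.

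[7] N. Guglielmi, M.-U. Rehman, and D. Kressner, *A novel iterative method to approximate structured singular values*, arXiv:1605.04103, 2016. Statement numbers refer to this version.

[8] T. Kato, *Perturbation Theory for Linear Operators*, Springer, Berlin, 1995.

[9] A. Packard and J. C. Doyle, *The complex structured singular value*, Automatica, 29 (1993), pp. 71–109.

[10] A. Packard, M. K. H. Fan, and J. C. Doyle, *A power method for the structured singular value*, in Proc. 27th IEEE Conference on Decision and Control, Austin, 1988.

[11] P. M. Young and J. C. Doyle, *Computation of μ with real and complex uncertainties*, in Proc. 29th IEEE Conference on Decision and Control, Honolulu, 1990.

[12] P. M. Young and J. C. Doyle, *A lower bound for the mixed μ problem*, IEEE Trans. Automat. Control, 42 (1997), pp. 123–128.
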